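# Optimal Market Size for Item Pricing with Submodular Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large a market must be before an incentive-compatible mechanism can compete with the best item pricing, in unlimited-supply combinatorial auctions with monotone submodular bidders. Suppose there are $m$ items, values are at most $h$, and the best item pricing earns $\mathrm{OPT}$. For $\epsilon\le 1/8$, the threshold for earning $(1-\epsilon)\mathrm{OPT}$ is $\mathrm{OPT}=\Theta(hm/\epsilon^2)$, with no logarithmic factor and no dependence on the number of bidders. It is attained by a random sampling auction that adds a small random discount. The undiscounted auction of Balcan, Blum, Hartline and Mansour cannot attain it. When run with an exact optimizer, with or without their discretization, that auction needs $\mathrm{OPT}=\Omega(hm\log m)$, and it can earn a polynomially small fraction of $\mathrm{OPT}$ when $\mathrm{OPT}$ is a large constant multiple of $hm$. Our main tool is a covering theorem for the utilities of submodular bidders. We also show that submodularity cannot be weakened to subadditivity.

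*Key words:* Mechanism Design, Sample Complexity, Profit Maximization, Item Pricing, Submodular Valuations, Covering Numbers, Lower Bounds.

## 1 Introduction

A seller who knows nothing about her customers can learn prices from half of them and offer those prices to the other half. This random sampling auction [9] is incentive compatible, and in a large market it is nearly optimal. We ask how large the market has to be, where size is measured by the profit $\mathrm{OPT}$ of the best item pricing.

Balcan, Blum, Hartline and Mansour [2] gave two bounds for $n$ bidders and $m$ items in unlimited supply. By counting the possible outputs of an exact optimizer, they showed that size $\tilde O(hm^2/\epsilon^2)$ suffices for a $(1-\epsilon)$ fraction of $\mathrm{OPT}$. By restricting prices to a geometric grid, they obtained
$$O\!\left(\frac{hm}{\epsilon^2}\Big(\log\log (nm)+\log\frac1\epsilon\Big)\right).$$
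Their lower bound is $\Omega(hm)$. For a single item they removed the dependence on the number of price scales by a telescoping argument, and they asked whether such an argument exists for combinatorial auctions.

The difficulty is that a very cheap item can still matter, because a bidder may buy many such items. Each price thus has at least $\log m$ relevant scales, and recording the scale costs $\log\log m$ bits per item.

**Our contributions:** We answer this question for monotone submodular bidders with values at most $h$, a class that includes unit-demand, additive and gross-substitutes bidders.

**The optimal rate:** With a random discount, the random sampling auction earns $(1-\epsilon)\mathrm{OPT}-O(hm/\epsilon)$ in expectation (Theorem 4). For $\epsilon\le1/8$, no incentive-compatible, individually rational mechanism has an additive loss of smaller order (Theorem 11). The mechanism uses a pricing algorithm as a black box, and the guarantee extends to approximation algorithms. It also implies that $O(m/\epsilon^2)$ samples suffice to learn item prices for a submodular buyer to within $\epsilon h$ in expectation.

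**The undiscounted auction is suboptimal:** With an exact optimizer, both auctions of [2] need size $\Omega(hm\log m)$ to guarantee any constant fraction of $\mathrm{OPT}$, even for submodular bidders. For every integer $c\ge1$ there are markets of size $\Omega(chm)$ in which they earn only an $O(m^{-1/c})$ fraction (Theorem 12 and Corollary 13). No refinement of their analysis can therefore give the optimal rate.

**The hypothesis is needed:** For subadditive bidders, every constant-factor approximation has additive loss $\Omega(hm\log\log m)$ (Theorem 14).

The upper bound rests on Theorem 1. Submodularity lets the bidders themselves point out the scale at which each price matters, so that this scale need not be recorded.

**Related Work:** Morgenstern and Roughgarden [12] bound the pseudo-dimension of item pricing by $\tilde O(m^2)$ in general and by $\tilde O(m)$ for additive buyers; see also [3,10]. Teng and Wang [15] prove an $\Omega(m/\epsilon^2)$ sample lower bound for learning prices for a unit-demand buyer. We know of no published upper bound for the full submodular class that improves on those for general valuations. Dughmi, Han and Nisan [8] show that exact optimization overfits for menus of lotteries.

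Several of our tools are borrowed. Discounting to absorb small errors is Nisan's idea (see [2, Theorem 21]). The relation between randomly scaled prices and differences of utilities is from Chawla, Teng and Tzamos [5, Lemma 3.1], following [4]. Our covering procedure combines the descending-threshold greedy algorithm [1] with an encoding in the spirit of Kleitman and Winston [11]. Lemmas 8 and 9 use Dudley's sampling and chaining arguments [6,7]. Two of the lower bounds use the write-once memory codes of Rivest and Shamir [14], one of them in an error-correcting form (compare [16]).

**Structure of this paper:** Section 2 gives the model. Section 3 proves the covering theorem, and Section 4 applies it to the discounted auction. Section 5 contains the lower bounds, and Section 6 lists open problems.

## 2 Model, Notation, and Definitions

There is a set $S$ of $n$ quasi-linear bidders and a set of $m$ items, each in unlimited supply. Bidder $i$ has a monotone valuation $v_i$ on sets of items, with $v_i(\emptyset)=0$ and all values at most $h$. We write $v(B\mid K)=v(K\cup B)-v(K)$. A valuation is *submodular* if $v(j\mid K)$ is non-increasing in $K$ for each item $j$. It is *subadditive* if $v(A\cup B)\le v(A)+v(B)$.

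An *item pricing* is a vector $\mathbf p\in\mathbb R_+^m$, which charges $\mathbf p(J)=\sum_{j\in J}p_j$ for the bundle $J$. Bidder $i$ obtains utility
$$u_i(\mathbf p)=\max_J\,[v_i(J)-\mathbf p(J)].$$
As in [2], her payment $g_{\mathbf p}(i)$ is the highest price of a bundle that attains this maximum. For $x\in\mathbb R^S$ and $S'\subseteq S$, let $x(S')=\sum_{i\in S'}x(i)$. We set $\mathrm{OPT}(S')=\max_{\mathbf p}g_{\mathbf p}(S')$ and $\mathrm{OPT}=\mathrm{OPT}(S)$. A *$\beta$-approximation algorithm* returns, for any $S'$, a pricing with profit at least $\mathrm{OPT}(S')/\beta$ on $S'$.

The auction $\mathrm{RSO}$ of [2] splits $S$ into $S_1$ and $S_2$ by fair coins. It runs a pricing algorithm on each half and offers the result to the other half.

Our mechanism is incentive compatible and individually rational for every outcome of its coins. Our lower bounds for general mechanisms need these two properties only in expectation. Except in Section 5.2, proofs take $h=1$, which is no loss by scaling.

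## 3 Covering Numbers for Submodular Bidders

For a set $A$ of items and an integer $s\ge1$, let $g_{A,s}$ be the payment function of the pricing that charges $2^{-s-1}$ for each item of $A$ and $2$ for every other item. Define
$$U(S)=\sum_{s\ge1}2^{-s}\max_A g_{A,s}(S).$$
Clearly $U(S)\le\mathrm{OPT}(S)$.

**Theorem 1** *Let $S$ be a set of monotone submodular bidders with values at most $1$, and let $\eta=2^{-b}$ for an integer $b\ge1$. The item pricings can be partitioned into at most*
$$\left(2^{22}\,\eta^{-5}\,\big(1+U(S)/m\big)\right)^m$$
*classes so that $|u_i(\mathbf p)-u_i(\mathbf p')|\le9\eta$ for all $i\in S$ whenever $\mathbf p$ and $\mathbf p'$ are in the same class.*

The classes come from the following procedure, run on a pricing $\mathbf p$. It gives each bidder $i$ a set $K_i$ of items that she may regard as free. Initially every $K_i$ is empty and every item is *active*.

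Let $\theta_s=2^{-s}$. The procedure has stages $s=1,2,\dots$, and ends with the first stage for which $m\theta_s\le\eta$. In stage $s$ it treats the bidders $i$ one at a time, in a fixed order.

1. Start with $B=\emptyset$ and scan the active items in a fixed order. Add $j$ to $B$ if $v_i(j\mid K_i\cup B)>\theta_s$. The resulting set $B$ is a *proposal*.
2. Let $E=\{j\in B:p_j>\eta\theta_s\}$.
3. If $|E|\ge\max\{1,\ \eta|B|,\ s-b\}$, *reject* the proposal. The items of $E$ are *retired* and cease to be active, and step 1 is repeated for the same bidder.
4. Otherwise *accept* the proposal, add $B$ to $K_i$, and move to the next bidder.

The *transcript* is the sequence of decisions, together with the set $E$ of each rejection. Step 1 does not look at $\mathbf p$. Hence the transcript determines all proposals, the sets $K_i$, and the stage at which each item retires.

By submodularity, once bidder $i$'s proposal is accepted in stage $s$, every active item has $v_i(j\mid K_i)\le\theta_s$. This gives the following invariant, which is trivial for $s=1$:
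$$v_i(j\mid K_i)\le2\theta_s\quad\text{for all } i\text{ and all } j\text{ active at the start of stage } s.\tag{1}$$
It remains true afterwards, because $K_i$ only grows.

Let $R$ be the set of retired items at the end. With the final sets $K_i$, define
$$\tilde u_i(\mathbf p)=\max_{J\subseteq R}\,[v_i(K_i\cup J)-\mathbf p(J)].$$

**Lemma 2** *For every $i$ we have $\tilde u_i(\mathbf p)-7\eta\le u_i(\mathbf p)\le\tilde u_i(\mathbf p)+\eta$.*

**Proof:** At the end, each active item has marginal value at most $\eta/m$ given $K_i$. So for any bundle $J$,
$$v_i(J)-\mathbf p(J)\le v_i\big(K_i\cup(J\cap R)\big)+\eta-\mathbf p(J\cap R),$$
which is the upper bound.

Let $B_s$ be bidder $i$'s accepted proposal in stage $s$. Let $E_s\subseteq B_s$ be the set found for it in step 2, and let $E^*=\bigcup_sE_s$. Each item of $B_s$ raised her value by more than $\theta_s$, so $\sum_s\theta_s|B_s|\le1$. Therefore $\mathbf p(K_i\setminus E^*)\le\eta$.

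Acceptance means that $|E_s|\le\eta|B_s|+\max\{s-b,0\}$. By (1), the marginal values of the items of $E^*$, taken when they were inserted, sum to at most
$$\sum_s2\theta_s|E_s|\le2\eta+2\eta\sum_{l\ge1}l2^{-l}=6\eta.$$
Now start from $(K_i\setminus E^*)\cup J$ and add the items of $E^*$ in their order of insertion. By submodularity, each contributes no more than it did originally. Hence $v_i((K_i\setminus E^*)\cup J)\ge v_i(K_i\cup J)-6\eta$. This bundle costs at most $\mathbf p(J)+\eta$, which gives the lower bound. □

**Lemma 3** *The proposals accepted in stage $s$ satisfy $\sum_B\theta_s|B|\le8\max_Ag_{A,s}(S)$.*

**Proof:** Let $A$ be the active set at the start of stage $s$. Fix a bidder $i$, her set $K=K_i$ at that time, and her accepted proposal $B\subseteq A$. Let $J\subseteq A$ be the bundle she buys under the pricing that defines $g_{A,s}$. She does not want a further item, so $v_i(j\mid J)\le\theta_s/2$ for all $j\in A$. Using (1),
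$$\theta_s|B|\le v_i(B\mid K)\le v_i(J\mid K)+v_i(B\mid K\cup J)\le2\theta_s|J|+\tfrac12\theta_s|B|.$$
Thus $|J|\ge|B|/4$, and she pays $\theta_s|J|/2\ge\theta_s|B|/8$. Now sum over $i$. □

**Proof of Theorem 1:** Suppose item $j$ retires in stage $s$, so that $p_j>\eta\theta_s$. Give it the label $\infty$ if $p_j>2\theta_s$, and the label $\lceil p_j/(\eta^2\theta_s)\rceil$ otherwise. There are at most $4/\eta^2$ labels. Put two pricings in the same class if they have the same transcript and the same labels.

Let $\mathbf p,\mathbf p'$ be in the same class, and let $J$ attain $\tilde u_i(\mathbf p)$. Then $\mathbf p(J)\le1$, and by (1) no item of $J$ has label $\infty$. Hence $p'_j\le(1+\eta)p_j$ on $J$, and $\tilde u_i(\mathbf p')\ge\tilde u_i(\mathbf p)-\eta$. The same holds with the roles exchanged. Lemma 2 now gives $|u_i(\mathbf p)-u_i(\mathbf p')|\le9\eta$.

To count transcripts, we generate one at random without using any prices. Let $\nu=m/(m+U(S))$. Reject a proposal $B$ in stage $s$ with probability $\nu\theta_s^2|B|$, which is at most $1/2$ because $\theta_s|B|\le1$. On rejection, form $E$ by including each item of $B$ independently with probability $\eta$, and abort if $E$ is empty.

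Fix a transcript that arises from some pricing. We bound its probability using $1-x\ge4^{-x}$ on $[0,1/2]$. By Lemma 3, the rejection probabilities of its accepted proposals sum to at most $8\nu U(S)\le8m$. Its acceptances therefore contribute a factor of at least $4^{-8m}$.

Each of its rejections has $|E|\ge1$, $s\le b+|E|$ and $\eta|B|\le|E|$. It contributes a factor of at least
$$\nu\theta_s^2\cdot\eta^{|E|}(1-\eta)^{|B|}\ \ge\ \nu\eta^24^{-|E|}\cdot\eta^{|E|}4^{-|E|}\ \ge\ (\nu\eta^3/16)^{|E|}.$$
An item retires at most once, so these sizes $|E|$ sum to at most $m$. The transcript thus has probability at least $(\nu\eta^3/2^{20})^m$, and there are at most $(2^{20}/(\nu\eta^3))^m$ transcripts. Multiplying by the number of labelings completes the proof. □

## 4 The Discounted Random Sampling Auction

Let $\mathcal A$ be a pricing algorithm, and let $\gamma=2^{-T}$ for an integer $T\ge1$. The mechanism $\mathrm{DRSO}_{(\mathcal A,\gamma)}$ collects the bids and proceeds as follows.

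1. Split the bidders into $S_1$ and $S_2$ by independent fair coins.
2. Run $\mathcal A$ on $S_1$ to obtain a pricing $\mathbf p$. Among the multiples $t\mathbf p$ with $0\le t\le1$, let $\mathbf p_1$ be one with the greatest profit on $S_1$. Obtain $\mathbf p_2$ from $S_2$ in the same way.
3. Draw $t_i$ uniformly from $[1-\gamma,1]$, independently for each bidder. Offer $t_i\mathbf p_1$ to each $i\in S_2$, and $t_i\mathbf p_2$ to each $i\in S_1$.

The maximum in step 2 exists because ties favor the seller. If $\mathcal A$ is exact, we may take $t=1$. No bidder influences her own offer, so the mechanism is incentive compatible. It does not need to know $h$.

**Theorem 4** *There is an absolute constant $C$ with the following property. Let the bidders be monotone submodular with values at most $h$, and let $\mathcal A$ be a $\beta$-approximation algorithm. Let $0<\epsilon<1$, and let $\gamma$ be the power of $2$ in $(\epsilon/10,\epsilon/5]$. Then for every $0<\delta<1$, with probability at least $1-\delta$ the profit of $\mathrm{DRSO}_{(\mathcal A,\gamma)}$ is at least*
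$$(1-\epsilon)\frac{\mathrm{OPT}}\beta-\frac{Ch}\epsilon\left(m\ln(2\beta)+\ln\frac1\delta\right).$$

The mechanism does not depend on $\delta$. Integrating over $\delta$ shows that its expected profit is at least $(1-\epsilon)\mathrm{OPT}/\beta-O(hm\ln(2\beta)/\epsilon)$. The next statement is also immediate.

**Corollary 5** *Under the hypotheses of Theorem 4, with $\mathcal A$ exact, the profit is at least $(1-2\epsilon)\mathrm{OPT}$ with probability $1-\delta$ provided that $\mathrm{OPT}\ge\frac{Ch}{\epsilon^2}\left(m+\ln\frac1\delta\right)$.*

**Corollary 6** *Let $\mathcal D$ be any distribution on monotone submodular valuations with values at most $h$. From $O(m/\epsilon^2)$ samples, one can find an item pricing whose expected revenue on $\mathcal D$ is within $\epsilon h$ of the best item pricing's, on average over the samples and the learner's coins.*

**Proof:** Let $V\le h$ be the best expected revenue. Run the mechanism with an exact algorithm on $n$ bidders drawn from $\mathcal D$. Since $\mathbf E[\mathrm{OPT}]\ge nV$, a uniformly chosen bidder pays at least $(1-\epsilon)V-O(hm/(\epsilon n))$ in expectation. Her offer is an item pricing computed from the other $n-1$ samples. Take $n=\Theta(m/\epsilon^2)$ and rescale $\epsilon$. □

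The rest of this section proves Theorem 4. We may assume $\mathrm{OPT}>0$. Payments are discontinuous in the prices, so we first replace them by differences of utilities. For $0<a\le1/2$, define
$$F^a_{\mathbf p}(i)=\frac{u_i((1-a)\mathbf p)-u_i(\mathbf p)}a.$$

**Lemma 7** *The quantity $F^a_{\mathbf p}(i)$ is the average of $g_{t\mathbf p}(i)/t$ over $t\in[1-a,1]$. Moreover, $g_{\mathbf p}(i)\le F^a_{\mathbf p}(i)\le F^{a'}_{\mathbf p}(i)\le2$ whenever $a\le a'\le1/2$.*

**Proof:** The function $t\mapsto u_i(t\mathbf p)$ is a maximum of finitely many linear functions, and its left derivative at $t>0$ is $-g_{t\mathbf p}(i)/t$. Integration gives the first claim. By convexity $g_{t\mathbf p}(i)/t$ is non-increasing in $t$, and it is at most $2$ for $t\ge1/2$. This gives the second. □

Applying Theorem 1 directly to $F^\gamma$ would leave a factor $\log(1/\gamma)$. To avoid it, we telescope over the size of the discount. Let
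$$H^0_{\mathbf p}=F^{1/2}_{\mathbf p},\qquad H^j_{\mathbf p}=F^{2^{-j}}_{\mathbf p}-F^{2^{-j-1}}_{\mathbf p}\quad(j\ge1).$$
Then $F^\gamma_{\mathbf p}=H^0_{\mathbf p}-\sum_{j=1}^{T-1}H^j_{\mathbf p}$. Let $\mathcal H_j\subseteq\mathbb R^S$ be the set of all vectors $H^j_{\mathbf p}$. By Lemma 7, each $x\in\mathcal H_j$ has entries in $[0,2]$ and satisfies $x(S)\le2\,\mathrm{OPT}$.

**Lemma 8** *For integers $j,t\ge0$, the set $\mathcal H_j$ has a Euclidean net of radius $\sqrt{2^{-t}\mathrm{OPT}}$ and size $\exp(O(m(j+t+1)))$.*

**Proof:** Let $\tau=2^{-t}$. Take a maximal set of vectors in $\mathcal H_j$ whose pairwise squared distances exceed $\tau\,\mathrm{OPT}$. This set is a net. Let $P$ be its size, and assume $P\ge2$.

Say that bidder $i$ *separates* $x$ and $y$ if $|x(i)-y(i)|>\tau/8$. The other bidders contribute at most $(\tau/8)(x(S)+y(S))\le\tau\,\mathrm{OPT}/2$ to the squared distance, and each separating bidder contributes at most $4$. So each pair in the net has more than $\tau\,\mathrm{OPT}/8$ separating bidders.

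Form $S'$ by keeping each bidder independently with probability $\varphi=\min\{1,\ 16\ln P/(\tau\,\mathrm{OPT})\}$. A given pair is left unseparated by $S'$ with probability at most $P^{-2}$. Thus $S'$ separates all pairs with probability greater than $1/2$.

For each $s$, Jensen's inequality and Theorem 17(b) give
$$\mathbf E\max_Ag_{A,s}(S')\le\ln\sum_A\mathbf E\,e^{g_{A,s}(S')}\le m+2\varphi\,\mathrm{OPT}.$$
The same bound holds for $\mathbf E\,U(S')$. By Markov's inequality, some $S'$ separates all pairs and has $U(S')\le2m+64\ln P/\tau$.

Apply Theorem 1 to this $S'$ with $\eta=2^{-j-9}\tau$. The value $H^j_{\mathbf p}(i)$ is a linear combination of the utilities at no more than three fixed multiples of $\mathbf p$, with coefficients of total absolute value at most $6\cdot2^j$. Suppose the corresponding multiples of $\mathbf p$ and $\mathbf p'$ lie in the same classes. Then $H^j_{\mathbf p}$ and $H^j_{\mathbf p'}$ differ by at most $54\cdot2^j\eta<\tau/8$ at every bidder of $S'$. Hence $P$ is at most the cube of the number of classes. With $z=(\ln P)/m$, this reads
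$$z\le3\ln\!\big(2^{22}\eta^{-5}(3+64z/\tau)\big)\le O(j+t+1)+3\ln(1+z),$$
and so $z=O(j+t+1)$. □

Write $\Delta(x)=|x(S_1)-x(S_2)|$.

**Lemma 9** *Let $d\ge1$ and $W>0$. Suppose that for every integer $l\ge1$, the set $\mathcal H\subseteq\mathbb R^S$ has a Euclidean net of radius $2^{-l}\sqrt W$ and size at most $e^{dl}$. Fix an integer $\ell\ge1$. With probability at least $1-e^{-d}$, every $x\in\mathcal H$ satisfies*
$$\Delta(x)=O\!\left(\sqrt{d\ell}\,\big(\|x\|_2+2^{-\ell}\sqrt W\big)\right).$$

**Proof:** Let $x_l$ be a nearest point to $x$ in net $l$. Put $y_\ell=x_\ell$, and $y_l=x_l-x_{l-1}$ for $l>\ell$, so that $x=\sum_{l\ge\ell}y_l$. There are at most $e^{2dl}$ possible vectors $y_l$. By Theorem 17(a), all of them satisfy $\Delta(y_l)\le\sqrt{10dl}\,\|y_l\|_2$, except with probability at most $\sum_{l\ge1}2e^{-3dl}\le e^{-d}$. Now sum over $l$, using $\|y_\ell\|_2\le\|x\|_2+2^{-\ell}\sqrt W$ and $\|y_l\|_2\le3\cdot2^{-l}\sqrt W$ for $l>\ell$. □

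**Proof of Theorem 4:** Let $W=\mathrm{OPT}/\beta$, $W_1=g_{\mathbf p_1}(S_1)$ and $W_2=g_{\mathbf p_2}(S_2)$. Then $W_1+W_2\ge W$. Let $D=C_1m\ln(2\beta)+\ln(4/\delta)$, where $C_1$ is a large absolute constant.

Lemma 8 with $t=2l+\lceil\log_2\beta\rceil$ shows that $\mathcal H_j$ meets the hypothesis of Lemma 9 with $d=(j+1)D$. Apply that lemma with $\ell=j+1$. Its conclusion holds for all $j\ge0$ at once, except with probability $\sum_je^{-(j+1)D}\le\delta/3$. Assume that it does.

By step 2, $g_{t\mathbf p_1}(S_1)\le W_1$ for all $t\le1$. Lemma 7 then gives
$$W_1\le F^a_{\mathbf p_1}(S_1)\le W_1/(1-a).$$
Hence $x=H^j_{\mathbf p_1}$ has $x(S_1)\le2^{1-j}W_1$. Writing $\Delta_j=\Delta(x)$, we get
$$\|x\|_2^2\le2x(S)\le4x(S_1)+2\Delta_j\le2^{3-j}W_1+2\Delta_j.$$
Substituting this in Lemma 9 and solving for $\Delta_j$ yields
$$\Delta_j=O\!\left((j+1)2^{-j/2}\sqrt{D(W_1+W)}+(j+1)^2D\right).$$
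Sum over $j<T$ and use $T^3=O(1/\gamma)$ to obtain
$$\Delta(F^\gamma_{\mathbf p_1})=O\!\left(\sqrt{D(W_1+W)}+T^3D\right)\le\gamma(W_1+W)+O(D/\gamma).$$
Since $F^\gamma_{\mathbf p_1}(S_1)\ge W_1$, and the same argument applies to $\mathbf p_2$,
$$F^\gamma_{\mathbf p_1}(S_2)+F^\gamma_{\mathbf p_2}(S_1)\ge(1-\gamma)(W_1+W_2)-2\gamma W-O(D/\gamma)\ge(1-3\gamma)W-O(D/\gamma).$$

Condition on steps 1 and 2. The payments are now independent and lie in $[0,1]$. By Lemma 7, their expected sum $\mu$ is at least $1-\gamma$ times the left side above. By Theorem 17(b), except with probability $e^{-D}\le\delta/4$, the profit is at least
$$(1-\gamma)\mu-D/\gamma\ge(1-5\gamma)W-O(D/\gamma).$$
This is the claimed bound. □

## 5 Lower Bounds

We begin with a standard consequence of Myerson's analysis [13]. For an integer $k\ge2$, let $z_l=2^{l-k}$ for $1\le l\le k$. The *equal-revenue distribution* on $Z_k=\{z_1,\dots,z_k\}$ has $\Pr[x\ge z_l]=z_1/z_l$. Its mean is $(k+1)z_1/2$.

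**Lemma 10** *Let $v_i=x_if_i$, where each $f_i$ is a fixed valuation with values in $[0,1]$ and the $x_i$ are independent equal-revenue variables on $Z_k$. Every incentive-compatible, individually rational mechanism has expected profit at most $z_1$ per bidder.*

**Proof:** Given $x_i=z_l$, let $a_l$ be the expectation of $f_i$ on bidder $i$'s allocation, and let $w_l$ be her expected utility. Then $w_1\ge0$ and $w_{l+1}\ge w_l+(z_{l+1}-z_l)a_l$. Her expected payment is therefore at most
$$a_kz_k\Pr[x_i=z_k]+\sum_{l<k}a_l\big(z_l\Pr[x_i\ge z_l]-z_{l+1}\Pr[x_i\ge z_{l+1}]\big)=a_kz_1\le z_1.\qquad\square$$

### 5.1 A Lower Bound for All Mechanisms

The following theorem adds the dependence on $\epsilon$ to [2, Theorem 25]. It shows that Theorem 4, with $\beta=1$, and Corollary 5 are tight in $h$, $m$ and $\epsilon$.

**Theorem 11** *Let $0<\epsilon\le1/8$. For every incentive-compatible, individually rational mechanism there is a market, in which each bidder values one item at no more than $h$, such that $\mathrm{OPT}\ge hm/(512\epsilon^2)$ and the expected profit is at most $(1-\epsilon)\mathrm{OPT}-hm/(256\epsilon)$.*

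**Proof:** Give each item $r=\lfloor1/(8\epsilon)\rfloor^2$ bidders, with independent values uniform on $\{1/2,1\}$. By Lemma 10, the mechanism earns at most $mr/2$ in expectation.

If $Y$ of an item's bidders have value $1$, the best price for it earns $\max\{r/2,Y\}$. So $\mathrm{OPT}\ge mr/2\ge m/(512\epsilon^2)$ always. A sum of $r$ random signs has second moment $r$ and fourth moment at most $3r^2$, so by Hölder's inequality its mean absolute value is at least $\sqrt{r/3}$. Hence $\mathbf E\max\{r/2,Y\}\ge r/2+\sqrt r/7$. The expectation of $(1-\epsilon)\mathrm{OPT}$ minus the profit is thus at least
$$m\left(\frac{\sqrt r}8-\frac{\epsilon r}2\right)\ge\frac{m\sqrt r}{16}\ge\frac m{256\epsilon}.$$
Some market in the support attains this bound. □

### 5.2 Random Sampling without a Discount

We consider both auctions of [2]. The first optimizes over all item pricings. The second optimizes over the grid of [2, Theorem 21], whose nonzero prices are the powers of $1+\epsilon$, for some $\epsilon\le1$, in a range that for our markets contains $[1/n,1]$.

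**Theorem 12** *Let $m\ge5$ and $2\le r\le m-1$ be integers, and let $N=\lfloor(m-1)/4\rfloor\cdot\lfloor\log_r(m-1)\rfloor$. Run $\mathrm{RSO}$ with any exact optimizer over either class of pricings. There is a market of monotone submodular bidders with values at most $2$ in which some pricing in the class earns at least $N$, while the expected profit of $\mathrm{RSO}$ is at most $N/r+3$. The number of bidders is $\mathrm{poly}(m)$ for the first class and $\mathrm{poly}(m)\,e^{O(\epsilon m)}$ for the second.*

Taking $r$ constant, or $r=\lfloor(m-1)^{1/c}\rfloor$, gives the following.

**Corollary 13** *With an exact optimizer and monotone submodular bidders, both auctions need $\mathrm{OPT}=\Omega(hm\log m)$ to guarantee a fixed positive fraction of $\mathrm{OPT}$. For each fixed integer $c\ge1$ and all large $m$, there are markets with $\mathrm{OPT}\ge chm/10$ in which they earn an $O(m^{-1/c})$ fraction of it.*

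In the construction, low-value bidders fix the prices of the cheap items up to a permutation. The optimizer then uses that permutation to memorize the high-value bidders in its half.

**Proof of Theorem 12:** Let $q=m-1$. There are $q$ *ordinary* items, identified with the residues modulo $q$, and one *premium* item.

For the first class let $\rho=1+1/q$. For the second, let $\rho$ be the least power of $1+\epsilon$ that is at least $1+1/q$. In both cases $\rho=1+\lambda$ with $1/q\le\lambda\le1$. Set $\pi_t=\rho^{t-Q}$ for $1\le t\le q$, where $Q$ is chosen below. For a bundle $J$, let $A$ denote its set of ordinary items.

*Anchors.* An anchor of type $t\in\{1,\dots,q\}$ has value $\pi_t\min\{|A|,t\}$, which is submodular. There are $\lceil M\rho^{2(q-t)}\rceil$ anchors of type at least $t$, where $M=C_2Nq^2$ for a large absolute constant $C_2$.

*Readers.* There is one reader $(s,l)$ for each $1\le s\le q/4$ and $1\le l\le\log_rq$, so there are $N$ readers. She has an independent uniform target $y_{s,l}\in\{0,\dots,r-1\}$. A set $A$ *matches* her target if $y_{s,l}$ is the $l$-th lowest base-$r$ digit of $(\sum_{j\in A}j)\bmod q$. Put $\xi(A)=0$ if $|A|<2s$, or if $|A|=2s$ and $A$ matches. Put $\xi(A)=1$ otherwise. With $\kappa=\lambda\pi_1/(10q)$, her valuation is
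$$v(J)=\sum_{a=1}^{|A|}\Big(\big(1+\tfrac\lambda3\big)\pi_{2s}-2\kappa a\Big)+\mathbf 1[J\text{ contains the premium item}]\,\big(1-\kappa\xi(A)\big).$$
The function $\xi$ is non-decreasing, so the marginal value of the premium item is non-increasing. Successive terms of the sum fall by $2\kappa$, while $\xi$ changes the marginal value of an ordinary item by at most $\kappa$. Hence $v$ is submodular. The marginal value of an ordinary item always lies strictly between $\pi_{2s}$ and $\rho^{1/2}\pi_{2s}$, so $v$ is also monotone.

Let $n_0$ be the number of anchors and readers, and let $Q$ be the least integer with $2qn_0\pi_q\le1$. The ordinary items then yield at most $1$ in total revenue, and all values are at most $2$. Add bidders of value zero until $n\ge1/\pi_1$. This gives $n=\mathrm{poly}(m)\rho^{3q}$, as claimed.

Call a pricing *regular* if, for every $t$, the $t$-th cheapest ordinary item has price in $[\rho^{-1/2}\pi_t,\pi_t]$. Under a regular pricing, reader $(s,l)$ buys exactly the set $X_s$ of the $2s$ cheapest ordinary items. If the premium item costs $1$, she buys it exactly when $X_s$ matches her target.

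*A good pricing.* For any targets, we can order the ordinary items so that every reader is matched. Given $X_{s-1}$, add two unused items that bring the sum to $\sum_ly_{s,l}r^{l-1}$ modulo $q$. This is possible because each residue is the sum of at least $(q-2)/2$ disjoint pairs, and only $2(s-1)<(q-2)/2$ items have been used. Assign the prices $\pi_1,\dots,\pi_q$ in this order, and price the premium item at $1$. The resulting pricing $\mathbf p^*$ is in the class and earns at least $N$.

*The optimizer's output.* Call the split *good* if each half contains a reader and, for every $t$, its number of anchors of type at least $t$ is within a factor $\rho^{1/4}$ of $M\rho^{2(q-t)}/2$. By Theorem 17(a) and $q\le7N$, a large enough $C_2$ makes the probability of a bad split at most $2^{1-N}+1/N\le2/N$.

Fix a good split. Let $R_t$ be $\pi_t$ times the number of anchors of type at least $t$ in $S_1$. Then $R_{t+1}\le\rho^{-1/2}R_t$ and $R_q\ge\pi_qM/3$.

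An anchor of type $t'$ pays for the $t$-th cheapest ordinary item exactly when $t'\ge t$ and its price is at most $\pi_{t'}$. The anchors in $S_1$ therefore pay at most $R_t$ for that item, with equality under $\mathbf p^*$. They pay at most $\rho^{-1/2}R_t$ if its price is outside $[\rho^{-1/2}\pi_t,\pi_t]$. Compared with $\mathbf p^*$, an irregular pricing thus loses at least
$$(1-\rho^{-1/2})R_q\ge\frac{\pi_qM}{12q}>2Nq\pi_q$$
from the anchors. It cannot recover this from the readers. Each of them pays at most $2q\pi_q$ for ordinary items, and at most $1$ for the premium item.

So the optimizer's output on $S_1$ is regular. A regular pricing earns no more than $\mathbf p^*$ from ordinary items, so the output must also price the premium item at exactly $1$.

This output is independent of the targets in $S_2$. Each reader in $S_2$ therefore buys the premium item with probability $1/r$. The same holds with the halves exchanged. Bad splits add at most $2$ to the expected profit, and ordinary items add at most $1$. The expected profit is thus at most $N/r+3$ on average over the targets, and hence for some fixed choice of them. □

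### 5.3 Subadditive Bidders

The memorization above uses tiny price differences, which a discount erases. Without submodularity, prices can store information in a way that no mechanism can avoid.

**Theorem 14** *For every $\alpha\ge1$ there is $c>0$ such that the following holds for all large $m$. For every incentive-compatible, individually rational mechanism, there is a market of monotone subadditive bidders with values at most $h$ in which the expected profit is at most $\mathrm{OPT}/\alpha-c\,hm\ln\ln m$.*

An *$s$-pattern* is a subset of a $w\times q$ array with exactly $s$ cells in each row.

**Lemma 15** *Let $q\ge256$, $w\ge32$ and $1\le s\le q/2$, and fix a set of at most $q^{w/4}$ labels. There is a set of labeled $s$-patterns, called codewords, such that:*

*(a) distinct codewords satisfy $|Y\setminus Y'|>w/32$;*

*(b) every $(s-1)$-pattern is contained in a codeword of every label.*

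**Proof:** The *ball* of $Y$ consists of the $s$-patterns $Y'$ with $|Y\setminus Y'|\le w/32$. These are within Hamming distance $w/16$ of $Y$, so a ball has at most $(16eq)^{w/16}\le q^{w/8}$ members. Give each $s$-pattern an independent uniform label and an independent uniform priority in $[0,1]$. Declare it a codeword if it has the least priority in its ball. This ensures (a).

Fix an $(s-1)$-pattern and a label. The pattern has at least $(q/2)^w\ge q^{7w/8}$ extensions to an $s$-pattern. Greedily, we can choose at least $q^{5w/8}$ of them with disjoint balls. Each of these is, independently, a codeword with the given label with probability at least $q^{-3w/8}$. All of them fail with probability at most $\exp(-q^{w/4})$. There are at most $2^{qw}q^{w/4}\le e^{qw}$ choices of pattern and label, and $qw<q^{w/4}$. So (b) holds with positive probability. □

**Lemma 16** *Fix $k\ge2$. For all large $m$ there are $N=\Omega(m\ln\ln m)$ families $\mathcal F_1,\dots,\mathcal F_N$ of nonempty bundles with the following property. For every $x\in Z_k^N$, some item pricing satisfies $\min_{J\in\mathcal F_i}\mathbf p(J)=x_i$ for all $i$. The implied constant depends only on $k$.*

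**Proof:** Let $q$ be the largest even integer at most $(\log_2m)/(2k)$. Let $L=q/2$, $G=2^{k+5}$, and $w_s=G^{L-s+1}$ for $1\le s\le L$. A *gadget* has one item for each cell of a $w_1\times q$ array, and one further item $c_z$ for each $z\in Z_k$. It uses $qw_1+k\le2^{2kq}\le m$ items.

For each $s$, cut the array into blocks of $w_s$ rows. On each block use the code of Lemma 15, with label set $Z_k^{d_s}$, where $d_s=\lfloor\frac{w_s}4\log_kq\rfloor\ge\frac{w_s}8\log_kq$. For each $s$, each block and each position $l\le d_s$, create one family. It consists of the bundles $Y\cup\{c_z\}$, where $Y$ is a codeword on the block and $z$ is the $l$-th symbol of its label.

A gadget has at least $Lw_1(\log_kq)/8$ families, which is $\Omega(\ln\ln m)$ per item. Take as many disjoint gadgets as fit. They use at least $m/2$ items.

Given $x$, use property (b) to build sets $\emptyset=X_0\subset X_1\subset\dots\subset X_L$ in each array. On every block of $w_s$ rows, $X_s$ is to be a codeword whose label lists the required values $x_i$.

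Price $X_s\setminus X_{s-1}$ at $\pi_s$, and the remaining cells at $\pi_{L+1}$, where
$$\pi_1=z_1/w_1,\qquad\pi_{s+1}=z_1(G-1)/w_s.$$
These prices increase with $s$, and $\pi_1+\dots+\pi_s=z_1/w_s$ for $s\le L$. Price $c_z$ at $z-z_1$.

On a block of $w_s$ rows, the chosen codeword costs exactly $z_1$. The corresponding member of $\mathcal F_i$ therefore costs $x_i$. By (a), any other codeword has more than $w_s/32$ cells outside $X_s$, so it costs more than $z_1(G-1)/32\ge1$. □

**Proof of Theorem 14:** Take $k=\lceil8\alpha\rceil$ and independent equal-revenue variables $x_1,\dots,x_N$ on $Z_k$. Let
$$v_i(J)=\frac{x_i}2\Big(\mathbf 1[J\ne\emptyset]+\mathbf 1[J\text{ contains a member of }\mathcal F_i]\Big).$$
This valuation is monotone. It is subadditive because its values on nonempty bundles are within a factor $2$ of each other.

Use half the prices of Lemma 16. The cheapest member of $\mathcal F_i$ costs $x_i/2$ and gives utility $x_i/2$, and no bundle gives more. Hence $\mathbf E[\mathrm{OPT}]\ge N(k+1)z_1/4\ge2\alpha Nz_1$. By Lemma 10, the mechanism's expected profit is at most $Nz_1$. So in some market, $\mathrm{OPT}/\alpha$ exceeds the expected profit by at least $Nz_1$. □

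## 6 Conclusions, Discussion, and Open Problems

For monotone submodular bidders, the optimal additive loss against item pricing is $\Theta(hm/\epsilon)$. This is the same order as when the market consists of $m$ unrelated digital goods. The telescoping sought in [2] thus extends to this class, but only after the auction itself is changed. It cannot extend to all subadditive bidders.

**Open Problems:** The main case we leave open is that of XOS valuations, the maxima of additive functions, which lie between the submodular and subadditive classes. Theorem 1 relies on decreasing marginal values, and the valuations of Theorem 14 need not be XOS.

Our parameter $h$ bounds values, whereas the generic bounds of [2] need only a bound on payments. We do not know whether Theorem 4 holds under that weaker assumption, or whether its factor $\ln(2\beta)$ is necessary.

## A Concentration Inequalities

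We use the following standard forms of the Hoeffding and Chernoff bounds.

**Theorem 17**

*(a) If $\sigma_i$ are independent uniform signs, then $\Pr\big[|\sum_i\sigma_iy_i|>t\|y\|_2\big]\le2e^{-t^2/2}$ for every real vector $y$ and every $t>0$.*

*(b) If $X$ is a sum of independent random variables in $[0,1]$ and $\mathbf EX=\mu$, then $\mathbf E\,e^{\lambda X}\le\exp((e^\lambda-1)\mu)$ for all real $\lambda$. Taking $\lambda=-\gamma$ gives $\Pr[X<(1-\gamma)\mu-D/\gamma]\le e^{-D}$ for all $\gamma,D>0$.*
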